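# Sharp Constants for the Maximum Error of Private Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private mechanisms that answer $k$ adaptively chosen queries of sensitivity one, and we measure accuracy by the largest of the $k$ errors. Gaussian noise of standard deviation $\sigma$ has maximum error about $\sigma\sqrt{2\ln k}$. The logarithm is known to be avoidable, and we show that the optimal constant in its place is $\pi$. We propose Level Set Noise (LSN), which has the same Gaussian differential privacy guarantee and maximum error $(\pi+o(1))\sigma$, and we prove that no mechanism does better. For $(\varepsilon,\delta)$-privacy with fixed $\varepsilon$ and $\delta\to0$ at any speed, the optimal expected error is $(1+o(1))\frac k\varepsilon\, r\big(\frac1k\ln\frac1\delta\big)$ for an explicit function $r$. The first-order advantage over pure privacy disappears exactly at $\delta=(\sqrt e/2)^k$. A truncated version of LSN has error of optimal order with probability one, however small $\delta$ is.

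## 1 Introduction

Answering many queries of low sensitivity is a basic task in private learning and in adaptive data analysis. An analyst asks $k$ queries, each possibly depending on earlier answers. The mechanism must keep every answer accurate while hiding the presence of any single record.

The standard solution adds independent Gaussian noise, and it pays a factor $\sqrt{\ln k}$ for the largest of the $k$ draws. Steinke and Ullman (2016) proved a lower bound of order $\sqrt{k\ln(1/\delta)}/\varepsilon$, which lacks this factor, and later asked whether it can be attained (Steinke and Ullman, 2020). Two answers followed. Dagan and Kur (2022) attain it with probability one, for adaptive queries, provided $\delta\ge\exp(-k/\mathrm{polylog}\,k)$. Ghazi, Kumar and Manurangsi (2021) allow smaller $\delta$, but their queries are fixed in advance and their bound does not hold with probability one.

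These results leave two questions. The first is the leading constant. Since $\sqrt{2\ln k}<7$ even for a billion queries, the constant decides how much can be gained over Gaussian noise. The second is whether one mechanism can combine adaptive queries, a sure error bound and arbitrarily small $\delta$. We answer both.

**Contributions.**

1. We show that i.i.d. noise cannot avoid the factor $\sqrt{\ln k}$ under Gaussian differential privacy (Proposition 2). We propose Level Set Noise (LSN; Algorithm 1), which is correlated across queries but remains private against adaptive analysts (Theorem 4).

2. We prove error bounds for every $k$. Under Gaussian privacy, the expected maximum error is at most $(\pi+O(k^{-1/5}))\sigma$ (Theorem 6). Under $(\varepsilon,\delta)$-privacy, we bound both the expected and the sure error, for all $\varepsilon$ and $\delta$ (Theorem 7).

3. We prove lower bounds with the same leading constants (Theorems 10 and 11). They apply to all mechanisms, and already to non-adaptive one-way marginals.

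**Limitations.** The lower bounds are asymptotic in $k$ and place no limit on the size of the dataset. LSN needs to know $k$. Its noise is log-concave and independent of the data, but one scalar parameter is selected by an averaging argument, and we do not give an efficient exact sampler. For fixed $\delta$ we determine the constant for the sure error only. When $\ln(1/\delta)$ is of order $k$ or larger, we determine the constant for the expected error and only the order of the sure error.

**Related Work.** Besides the papers above, Ganesh and Zhao (2021) reduced the logarithmic overhead using generalized Gaussian noise. Zhang, Ould Haye and Zhao (2026) study the choice of scale and shape within that family. For squared error, Dong, Su and Zhang (2021) explain the optimality of Gaussian noise through the Cramér–Rao bound. Alghamdi et al. (2023) design scalar noise for many compositions by minimizing Fisher information. To our knowledge, the optimal constant for the maximum error was not known under Gaussian or approximate privacy.

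The raised cosine has the least Fisher information among densities on an interval (see Bickel, 1981). Farokhi and Sandberg (2019) proposed it as noise under a Fisher-information notion of privacy.

Our proofs use several existing techniques. LSN extends the $K$-norm mechanism of Hardt and Talwar (2010), replacing the distance to a point by the distance to a convex body. We select that body by the level-set argument of Alon and Klartag (2009), who built on Kindler et al. (2008). Our inequality for random signs uses a two-point induction in the style of Bobkov (1997).

The lower bounds are tracing attacks (Bun et al., 2014; Dwork et al., 2015), preceded by the reduction to data-independent noise of Bhaskara et al. (2012). They lead to a testing problem with bounded adversarial shifts. For such a problem in bandits, Zierahn et al. (2026) use e-values whose validity rests on the tester's randomization, and raised cosine shifts as hard instances. We use both devices, with bets that are nonlinear in the observation.

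**Outline of the paper.** Section 2 gives the model and the main result, and Section 3 explains why independent noise does not suffice. Section 4 develops LSN and Section 5 gives the lower bounds. Section 6 evaluates one bound numerically, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Setup and Notation for Private Query Answering

A dataset is a finite multiset of records from a universe with at least $2^k$ elements. Two datasets are neighbours if one is obtained from the other by adding a record. A query $q$ is a real function of the dataset with $|q(x)-q(x')|\le1$ for all neighbours $x,x'$.

In round $i=1,\dots,k$, the analyst chooses $q_i$ as a measurable function of the earlier answers, and the mechanism returns $y_i$. The *error* is $\max_i|y_i-q_i(x)|$.

Write $P_x$ for the law of the transcript, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. A mechanism is $(\varepsilon,\delta)$-DP, respectively $\mu$-GDP, if for all analysts, neighbours $x,x'$ and events $A$,
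$$P_{x'}(A)\le e^\varepsilon P_x(A)+\delta,\qquad\text{respectively}\qquad P_{x'}(A)\le\Phi\big(\Phi^{-1}(P_x(A))+\mu\big).$$
Both right-hand sides are concave in $P_x(A)$, so it suffices to consider deterministic analysts. Throughout, $\varepsilon,\mu>0$ and $\delta\in(0,1)$.

We use two facts from Dong, Roth and Su (2022); see also Balle and Wang (2018). First, $\mu$-GDP implies that the Rényi divergence of order two between $P_{x'}$ and $P_x$ is at most $\mu^2$. Second, $\mu$-GDP is equivalent to $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon$, where
$$\delta_\mu(\varepsilon)=\bar\Phi(a-\mu)-e^\varepsilon\bar\Phi(a),\qquad a=\frac\varepsilon\mu+\frac\mu2. \tag{1}$$
This expression increases continuously and strictly from $0$ to $1$ in $\mu$, and we let $\mu(\varepsilon,\delta)$ be its inverse. The Gaussian mechanism needs standard deviation $\sigma=\sqrt k/\mu$ to be $\mu$-GDP.

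Let $\mathcal E_k(\mu)$ and $\mathcal E_k(\varepsilon,\delta)$ be the infimum, over mechanisms with the given privacy, of the expected error for the worst dataset and analyst. Define $\mathcal S_k(\varepsilon,\delta)$ likewise for error bounds that hold with probability one. Finally, put
$$L=\max\Big\{1,\ \ln\frac{e^\varepsilon-1}{\delta}\Big\},\qquad \varphi(m)=\frac{(1+m)\ln(1+m)+(1-m)\ln(1-m)}2,$$
$$G(b)=\int_0^1\frac{dm}{b+\varphi(m)},\qquad r(\rho)=\inf_{b>0}\,(b+\rho)\,G(b). \tag{2}$$
Here $\varphi(m)$ is the KL divergence of a random sign with mean $m\in[-1,1]$ from a uniform sign. Its convex conjugate is $\ln\cosh$. It satisfies $\varphi(m)\ge m^2/2$, and the ratio of the two sides tends to one as $m\to0$.

**Theorem 1.** *Let $k\to\infty$.*

*(a) For fixed $\mu$, we have $\mathcal E_k(\mu)=(\pi+o(1))\sqrt k/\mu$.*

*(b) For fixed $(\varepsilon,\delta)$, we have $\mathcal S_k(\varepsilon,\delta)=(\pi+o(1))\sqrt k/\mu(\varepsilon,\delta)$.*

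*(c) Let $(\varepsilon,\delta)$ vary with $k$ so that $\varepsilon$ is bounded above and $L\to\infty$. Then*
$$\mathcal E_k(\varepsilon,\delta)=(1+o(1))\,\frac k\varepsilon\,r\Big(\frac Lk\Big),\qquad \mathcal S_k(\varepsilon,\delta)=\Theta\Big(\frac{\sqrt{kL}+L}{\varepsilon}\Big).$$
*If also $L=o(k)$, both quantities equal $(\pi+o(1))\sqrt{2kL}/\varepsilon$.*

## 3 Independent Noise Fails

A central limit heuristic suggests that the privacy of i.i.d. noise depends only on its Fisher information. The raised cosine density $R^{-1}\cos^2(\pi z/2R)$ on $[-R,R]$ has Fisher information $\pi^2/R^2$. This matches the Gaussian value $1/\sigma^2$ when $R=\pi\sigma$.

The heuristic predicts the right constant, but it ignores rare events. Gaussian privacy constrains these events, and no i.i.d. noise can meet the constraint with error $O(\sigma)$.

**Proposition 2.** *Let $k\ge4$. Suppose that adding i.i.d. noise is $\mu$-GDP and has error at most $R$ with probability at least $1/2$. Then $2R+1\ge\sigma\sqrt{\ln(k/4)}$, where $\sigma=\sqrt k/\mu$.*

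*Proof.* Let $P$ be the law of one noise coordinate. It puts mass at most $1/k$ outside $[-R,R]$. Let $Q$ be $P$ shifted by $j=\lfloor2R\rfloor+1$. The interval $[j-R,j+R]$ has $Q$-mass at least $1/2$ and $P$-mass at most $1/k$. Hence the Rényi divergence satisfies $D_2(Q\|P)\ge\ln(k/4)$.

Now let every query be the size of the dataset, and add $j$ records. Iterating the definition of GDP gives the parameter $j\mu$ for this pair of datasets. Therefore $kD_2(Q\|P)\le j^2\mu^2$. ∎

## 4 Design and Error Analysis of the LSN Mechanism

We keep the signs of the noise independent and correlate only its magnitudes. Independent signs protect against adaptive queries. Correlated magnitudes allow us to bound the gradient of the log-density everywhere, and not only with high probability.

### 4.1 The LSN Noise and Its Privacy

A set or norm is *unconditional* if it is invariant under sign changes of the coordinates. Let $\|\cdot\|_*$ be an unconditional norm on $\mathbb R^k$. Let $B$ be the unit ball of its dual, so that $\|t\|_*=\max_{m\in B}\langle m,t\rangle$.

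> **Algorithm 1: Level Set Noise (LSN)**
>
> **Require:** a norm $\|\cdot\|_*$, an unconditional convex body $C$, a cut-off $s_0\in(0,\infty]$, a scale $\lambda>0$.
>
> 1. Draw $S\in[0,s_0)$ with density proportional to $e^{-s}V(s)$, where $V(s)=\mathrm{vol}(C+sB)$.
> 2. Draw $W$ uniformly from $C+SB$.
> 3. For $i=1,\dots,k$, receive $q_i$ and answer $q_i(x)+W_i/\lambda$.

Let $d(w)=\min\{s\ge0:w\in C+sB\}$. Integrating out $S$ shows that $W$ has density proportional to $(e^{-d(w)}-e^{-s_0})_+$. The function $d$ is 1-Lipschitz for the norm with unit ball $B$, so $\|\nabla d\|_*\le1$ almost everywhere.

We use one norm for each notion of privacy:
$$\|t\|_{\rm gau}=\big(\|t\|_2^2+\|t\|_4^2\big)^{1/2},\qquad \|t\|_{\rm ent}=\max\Big\{\langle m,t\rangle: m\in[-1,1]^k,\ \sum_i\varphi(m_i)\le L\Big\}.$$
They control sums of random signs as follows. Write $I(f)=\Phi'(\Phi^{-1}(f))$, with $I(0)=I(1)=0$.

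**Lemma 3.** *Let $\xi_1,\dots,\xi_k$ be independent uniform signs, and let $v_i\in[-1,1]$ be a function of $\xi_1,\dots,\xi_{i-1}$. For $t\in\mathbb R^k$, put $Y=\sum_iv_it_i\xi_i$.*

*(a) Every $\psi:\{\pm1\}^k\to[0,1]$ satisfies $\mathbb E[Y\psi(\xi)]\le\|t\|_{\rm gau}\,I(\mathbb E\psi(\xi))$.*

*(b) If $\|t\|_{\rm ent}\le1$, then $\mathbb E(Y-1)_+\le e^{-L-1}$.*

To prove privacy, we move the true answers continuously from $x$ to $x'$. Lemma 3 bounds the rate at which the probability of any event can change along this path. Let $\beta$ be the probability that $S$ would exceed $s_0$ if there were no cut-off.

**Theorem 4.** *For every choice of $C$:*

*(a) LSN with $\|\cdot\|_{\rm gau}$, $s_0=\infty$ and $\lambda=\mu$ is $\mu$-GDP.*

*(b) LSN with $\|\cdot\|_{\rm ent}$, $\beta\le e^{-L-1}$ and $\lambda=\varepsilon$ is $(\varepsilon,\delta)$-DP.*

Both results are proved in Appendix A.

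### 4.2 The Body for Gaussian Privacy

Privacy does not depend on $C$, so we choose $C$ for accuracy alone. We want a body inside a small cube whose volume grows slowly when $sB$ is added, because this keeps $S$ small. Level sets of product densities provide such bodies.

**Lemma 5.** *Let $g$ be an even, log-concave, Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$. Let $T_1,\dots,T_k$ be independent copies of $(g'/g)(X)$ with $X\sim g$. Suppose that $h\ge\mathbb E\|T\|_*$ and $\kappa\ge\max_i\|e_i\|_*$. Then each of the following holds for some dilation $C$ of a superlevel set of $g^{\otimes k}$.*

*(a) With $s_0=\infty$, we have $\mathbb E\|W\|_\infty\le(\sqrt h+\sqrt\kappa)^2$.*

*(b) For a given $\ell>0$, there is a cut-off with $\beta\le e^{-\ell}$ for which $\|W\|_\infty\le(\sqrt h+\sqrt{\kappa\ell})^2$ surely.*

Taking $g$ to be the raised cosine gives the following bound.

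**Theorem 6.** *Let $h_k=\pi(k+2k^{4/5})^{1/2}$. For all $k$ and $\mu$,*
$$\mathcal E_k(\mu)\le\frac{(\sqrt{h_k}+2^{1/4})^2}{\mu}=\big(\pi+O(k^{-1/5})\big)\frac{\sqrt k}\mu .$$
*For fixed $(\varepsilon,\delta)$, we also have $\mathcal S_k(\varepsilon,\delta)\le(\pi+o(1))\sqrt k/\mu(\varepsilon,\delta)$.*

### 4.3 The Body for Approximate Privacy

When $L$ is proportional to $k$, we need a different density. For $b>0$, define the odd increasing bijection $m_b$ of $[-1,1]$ by
$$\int_0^{m_b(u)}\frac{dm}{b+\varphi(m)}=G(b)\,u,\qquad\text{so that}\qquad m_b'=G(b)\,\big(b+\varphi(m_b)\big). \tag{3}$$
We use the density proportional to $1/m_b'$. The parameter $b$ interpolates between the raised cosine (small $b$) and the uniform density (large $b$).

**Theorem 7.** *Let $H=k\,r(L/k)$. For all $k$, $\varepsilon$ and $\delta$,*
$$\mathcal E_k(\varepsilon,\delta)\le\frac{(\sqrt H+1)^2}{\varepsilon},\qquad \mathcal S_k(\varepsilon,\delta)\le\frac{(\sqrt H+\sqrt{L+1})^2}{\varepsilon}.$$

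Lemma 5 and Theorems 6 and 7 are proved in Appendix B.

### 4.4 Interpretable Bounds

**Lemma 8.** *The function $r$ is positive, nondecreasing and concave on $(0,\infty)$, and $r(\theta\rho)\ge\theta r(\rho)$ for $0<\theta\le1$. Moreover:*

*(a) $r(\rho)\le\min\{1,\pi\sqrt{2\rho}\}$, and $r(\rho)/\sqrt{2\rho}\to\pi$ as $\rho\to0$.*

*(b) $r(\rho)=1$ if and only if $\rho\ge\rho_0:=\ln2-\frac12$.*

The proof is in Appendix C. Pure $\varepsilon$-DP allows expected error $k/\varepsilon$, by the $K$-norm mechanism for the cube. So for fixed $\varepsilon$ and $\delta=e^{-\rho k}$, approximate privacy improves on this to first order exactly when $\delta>e^{-\rho_0k}=(\sqrt e/2)^k$.

## 5 Lower Bounds

Identify $2^k$ records with the vectors $v\in\{\pm1\}^k$, and let $q_i$ sum the $i$-th coordinates of the records. A mechanism is *$(R,p)$-accurate* if, on every dataset of such records, its error on these queries is at most $R$ with probability at least $p$.

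An attacker who knows a random record $v$ and the rest of the dataset can subtract the known contributions from the answers. What remains is $z$ or $z+v$, according to whether $v$ is absent or present, where $z$ is the unknown error vector. The attacker therefore needs a test that works against every bounded $z$.

**Lemma 9.** *Let $v$ be uniform on $\{\pm1\}^k$ and let $j\ge1$ be an integer. Suppose that a measurable $\psi:\mathbb R^k\times\{\pm1\}^k\to[0,1]$ satisfies*
$$\mathbb E_v\psi(z,v)\le\alpha_0\ \text{ for all }z\in\mathbb R^k,\qquad \mathbb E_v\psi(z+jv,v)\ge\alpha_1\ \text{ for all }z\in[-R,R]^k.$$
*If an $(\varepsilon,\delta)$-DP mechanism is $(R,p)$-accurate, then*
$$p\,\alpha_1\le e^{j\varepsilon}\alpha_0+\delta\,\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}.$$

The usual tracing attack correlates $v$ with the residual. We first apply a tangent to each coordinate and then normalize. The identity $\tan'=1+\tan^2$ makes the resulting drift large for every $z$ in the cube.

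**Theorem 10.** *Fix $\mu>0$ and $c\in(0,1)$, and let $M_k$ be $(c\pi\sqrt k/\mu,\,p_k)$-accurate.*

*(a) If every $M_k$ is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for one fixed $\varepsilon$, then $\limsup p_k<1$.*

*(b) If every $M_k$ is $\mu$-GDP, then $p_k\to0$.*

For small $\delta$, a normal approximation no longer controls the level of the test. We use instead the product $\prod_i(1+v_im(y_i/R))$, where $y$ is the residual. It has mean exactly one when $v$ is absent. The functions $m$ come from the same equation (3) that defines the noise.

**Theorem 11.** *Fix $c\in(0,1)$. Let $k\to\infty$ and $L\to\infty$ with $\varepsilon$ bounded above, and put $H=k\,r(L/k)$. If $M_k$ is $(\varepsilon,\delta)$-DP and $(cH/\varepsilon,\,p_k)$-accurate, then $p_k\to0$.*

These three results are proved in Appendix D.

*Proof of Theorem 1.* By Markov's inequality, a mechanism with expected error at most $c^2R$ is $(cR,1-c)$-accurate. Parts (a) and (b) therefore follow from Theorems 6 and 10. The formula for $\mathcal E_k$ in (c) follows from Theorems 7 and 11, since Lemma 8 gives $H=\Theta(\min\{k,\sqrt{kL}\})\to\infty$.

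Suppose that the error is surely at most $R$. Adding $j=\lfloor2R\rfloor+1$ copies of a record then makes the supports of the outputs disjoint. Iterating the privacy inequality gives
$$1\le\delta\,\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}\le e^{j\varepsilon-L}\qquad\text{when }L>1.$$
Hence $\mathcal S_k\ge(L/\varepsilon-1)/2$. Together with $\mathcal S_k\ge\mathcal E_k$ and Theorem 7, this gives the order of $\mathcal S_k$.

If $L=o(k)$, then $H=(\pi+o(1))\sqrt{2kL}$ and $L=o(H)$, which proves the last claim. ∎

## 6 Numerical Comparison

The table compares the bound of Theorem 6 with the median error of the Gaussian mechanism, which is $\sigma\,\Phi^{-1}((1+2^{-1/k})/2)$. Both mechanisms have the same GDP guarantee. The entries are evaluations of these formulas in units of $\sigma$, not simulations.

| $k$ | $10^4$ | $10^5$ | $10^6$ | $10^8$ | $\to\infty$ |
|---|---|---|---|---|---|
| Gaussian noise, median error | 3.98 | 4.50 | 4.96 | 5.79 | $\infty$ |
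| LSN, bound on expected error | 4.07 | 3.69 | 3.47 | 3.26 | $\pi$ |

## 7 Discussion & Conclusion

We showed that keeping all $k$ answers accurate costs a factor of $\pi$ over the standard deviation of the Gaussian mechanism. The function $r$ describes how the optimal error passes from this regime to that of pure privacy. To first order, adaptive queries cost nothing extra, and neither does a sure error bound when $L=o(k)$.

Three questions remain open. One is the constant for the sure error when $L$ is proportional to $k$. Another is an efficient exact sampler with the guarantees of LSN. The third is the smallest dataset size at which the sharp lower bounds hold.

## A Upper Bound – Privacy – Details

**Proof of Lemma 3.** (a) On $(0,1)$ we have $I''=-1/I$. Thus $I$ is concave and $1/I$ is convex. Fix $f\in(0,1)$. The function $u\mapsto\frac12(I(f+u)+I(f-u))$ has derivative zero at $u=0$ and second derivative at most $-1/I(f)$. It is therefore at most $I(f)-u^2/(2I(f))$ whenever $f\pm u\in[0,1]$. Maximizing a quadratic in $u$ gives, for $\gamma>0$ and $a\in\mathbb R$,
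$$\gamma\,\frac{I(f+u)+I(f-u)}2+au\le\Big(\gamma+\frac{a^2}{2\gamma}\Big)I(f). \tag{4}$$
This also holds for $f\in\{0,1\}$, where $u=0$.

Assume $t\ne0$. Let $f_i=\mathbb E[\psi\mid\xi_1,\dots,\xi_i]$. Write $f_i=f_{i-1}+u_i\xi_i$, where $u_i$ depends only on earlier signs. Then $\mathbb E[Y\psi]=\sum_i\mathbb E[v_it_iu_i]$.

Put $\gamma_k=\|t\|_4/\sqrt2$ and $\gamma_{i-1}=\gamma_i+t_i^2/(2\gamma_i)$. By (4) and $|v_i|\le1$,
$$\mathbb E[v_it_iu_i]\le\gamma_{i-1}\mathbb EI(f_{i-1})-\gamma_i\mathbb EI(f_i).$$
The sum telescopes to at most $\gamma_0I(f_0)$. Since $\gamma_i\ge\gamma_k$,
$$\gamma_0^2=\gamma_k^2+\sum_i\Big(t_i^2+\frac{t_i^4}{4\gamma_i^2}\Big)\le\|t\|_2^2+\|t\|_4^2 .$$

(b) The point $m=0$ is strictly feasible in the definition of $\|t\|_{\rm ent}$, so Lagrange duality gives
$$\|t\|_{\rm ent}=\inf_{\theta>0}\ \theta\Big(L+\sum_i\ln\cosh\frac{t_i}\theta\Big). \tag{5}$$
Given $\eta>0$, choose $\theta$ for which the expression in (5) is at most $1+\eta$. Then $\theta\le1+\eta$, because $L\ge1$. Successive conditioning gives
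$$\mathbb Ee^{Y/\theta}\le\prod_i\cosh(t_i/\theta)\le e^{(1+\eta)/\theta-L}.$$
Since $a_+\le\theta e^{a/\theta-1}$ for all real $a$, we obtain $\mathbb E(Y-1-\eta)_+\le(1+\eta)e^{-L-1}$. Let $\eta\to0$. ∎

**Proof of Theorem 4.** Fix a deterministic analyst, neighbours $x,x'$ and an event $A$. A transcript $y$ determines the queries. For $u\in[0,1]$, define
$$q_i^u(y)=(1-u)q_i(x)+uq_i(x'),\qquad v_i(y)=q_i(x')-q_i(x)\in[-1,1].$$
Both depend only on $y_1,\dots,y_{i-1}$. Let $f(u)$ be the probability of $A$ when the answers are $y_i=q_i^u(y)+W_i/\lambda$. Then $f(0)=P_x(A)$ and $f(1)=P_{x'}(A)$.

The map $y\mapsto w=\lambda(y-q^u(y))$ is a triangular bijection. By Fubini's theorem, it scales Lebesgue measure by $\lambda^k$. Writing $p$ for the density of $W$, we get
$$f(u)=\lambda^k\int_Ap\big(\lambda(y-q^u(y))\big)\,dy.$$
The density $p$ is Lipschitz and has an integrable gradient, so the integrand is Lipschitz in $u$. For each $u$, the density is differentiable at $\lambda(y-q^u(y))$ for almost every $y$. By Fubini's theorem again, $f$ is absolutely continuous, and for almost every $u$,
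$$f'(u)=-\lambda\int_{A_u}\langle\nabla p(w),v\rangle\,dw. \tag{6}$$
Here $A_u$ is the set of noise vectors that produce a transcript in $A$, and $v_i$ is now a function of $w_1,\dots,w_{i-1}$.

Let $N=\int_0^\infty e^{-s}V(s)\,ds$. Let $p_\infty=e^{-d}/N$ be the density without a cut-off, with expectation $\mathbb E_\infty$, and put $Y=\langle\nabla d(w),v\rangle$.

The function $d$ is even in each coordinate. So under $p_\infty$, given the vector $|w|$ of magnitudes, the signs $\xi_i$ of the $w_i$ are independent and uniform. Also $Y=\sum_iv_it_i\xi_i$ with $t=\nabla d(|w|)$ and $\|t\|_*\le1$. Lemma 3 thus applies conditionally on $|w|$.

(a) Here $-\nabla p=p_\infty\nabla d$. By (6), Lemma 3(a) and concavity of $I$,
$$f'(u)=\mu\,\mathbb E_\infty[Y\mathbf 1_{A_u}]\le\mu\,I(f(u)).$$
Since $p>0$ everywhere, either $f\equiv0$, or $f\equiv1$, or $0<f<1$ throughout. The first two cases are trivial. In the third, $(\Phi^{-1}\circ f)'\le\mu$, and integrating over $[0,1]$ proves the claim.

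(b) Here $(1-\beta)p=(e^{-d}-e^{-s_0})_+/N$, so $-(1-\beta)\nabla p=\mathbf 1\{d<s_0\}\,p_\infty\nabla d$ almost everywhere. Since $V$ is increasing, $e^{-s_0}V(s_0)/N\le\beta$, where both sides are zero if $s_0=\infty$. Consequently,
$$\int_{A_u\cap\{d<s_0\}}p_\infty\le(1-\beta)f(u)+\beta .$$
Insert $Y\le1+(Y-1)_+$ into (6) and use Lemma 3(b):
$$f'(u)\le\varepsilon\Big(f(u)+\frac{\beta+e^{-L-1}}{1-\beta}\Big)\le\varepsilon\big(f(u)+e^{-L}\big).$$
The last step uses $\beta\le e^{-L-1}\le e^{-2}$ and $2e^{-1}<1-e^{-2}$. Grönwall's inequality now gives
$$f(1)\le e^\varepsilon f(0)+(e^\varepsilon-1)e^{-L}\le e^\varepsilon f(0)+\delta.\qquad ∎$$

## B Upper Bound – Accuracy – Details

**Proof of Lemma 5.** Let $F=g^{\otimes k}$ and $F_s(w)=\max_{m\in B}F(w+sm)$. The function $F$ is Lipschitz with compact support. Wherever it is differentiable, $(F_s-F)/s\to\|\nabla F\|_*$ as $s\downarrow0$. Dominated convergence gives
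$$\lim_{s\downarrow0}\int\frac{F_s-F}s=\int\|\nabla F\|_*=\mathbb E\|T\|_*\le h .$$

For $0<a<\max F$, the set $C_a=\{F\ge a\}$ is an unconditional convex body, and $\{F_s\ge a\}=C_a+sB$. Put $V_a(s)=\mathrm{vol}(C_a+sB)$. The layer-cake formula and Fatou's lemma give
$$\int V_a'(0+)\,da\le h=h\int V_a(0)\,da .$$
Hence $V_a'(0+)\le hV_a(0)$ for some $a$. By the Brunn–Minkowski inequality, $\ln V_a$ is concave. It follows that $V_a(s+u)\le e^{hu}V_a(s)$ for all $s,u\ge0$.

Take $R=h+\sqrt{h\kappa\ell}$ and $C=RC_a\subseteq[-R,R]^k$. Then $V(s)=R^kV_a(s/R)$. Without a cut-off,
$$\mathbb P(S>u)=\frac1N\int_0^\infty e^{-s-u}V(s+u)\,ds\le e^{-(1-h/R)u}.$$
Since $B\subseteq[-\kappa,\kappa]^k$, we have $\|W\|_\infty\le R+\kappa S$. Our choice of $R$ gives
$$R+\frac{\kappa\ell}{1-h/R}=(\sqrt h+\sqrt{\kappa\ell})^2 .$$
For (b), take $s_0=\ell/(1-h/R)$. For (a), take $\ell=1$ and use $\mathbb ES\le1/(1-h/R)$. ∎

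**Proof of Theorem 6.** Let $g(u)=\cos^2(\pi u/2)$ on $[-1,1]$, so that $T_1=-\pi\tan(\pi X/2)$. For $0\le a<3$,
$$\mathbb E|T_1/\pi|^a=\frac4\pi\int_0^\infty\frac{x^a\,dx}{(1+x^2)^2}=\frac2\pi\,\Gamma\Big(\frac{a+1}2\Big)\Gamma\Big(\frac{3-a}2\Big).$$
This equals $1$ for $a=2$ and $3/\sqrt2$ for $a=5/2$. By $\|T\|_4\le\|T\|_{5/2}$ and Jensen's inequality,
$$\mathbb E\|T\|_4^2\le\pi^2(3k/\sqrt2)^{4/5}\le2\pi^2k^{4/5}.$$
Thus $\mathbb E\|T\|_{\rm gau}\le h_k$. Also $\|e_i\|_{\rm gau}=\sqrt2$. Lemma 5(a) and Theorem 4(a) give the first claim.

For the second claim, fix $\mu_1<\mu(\varepsilon,\delta)$. Choose $\ell$, independent of $k$, with $(1+e^\varepsilon)e^{-\ell}\le\delta-\delta_{\mu_1}(\varepsilon)$. Use the body and cut-off of Lemma 5(b) with $\lambda=\mu_1$.

Without the cut-off, this mechanism is $\mu_1$-GDP. The cut-off changes each transcript law by at most $e^{-\ell}$ in total variation, so the truncated mechanism is $(\varepsilon,\delta)$-DP. Its error is surely at most $(\pi+o(1))\sqrt k/\mu_1$. Let $\mu_1\uparrow\mu(\varepsilon,\delta)$. ∎

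**Proof of Theorem 7.** Fix $b>0$ and abbreviate $m=m_b$ and $G=G(b)$. Let $\nu$ be the probability density on $[-1,1]$ proportional to $1/m'$. By (3),
$$-\nu'/\nu=G\varphi'(m)=G\operatorname{artanh}m .$$
Hence $\nu$ is even and log-concave. Using $\ln\cosh(\operatorname{artanh}m)=m\operatorname{artanh}m-\varphi(m)$ and integrating by parts,
$$G\int\nu\,\ln\cosh\frac{\nu'}{G\nu}=-\int\nu'm-G\int\nu\,\varphi(m)=\int\nu\,\big(m'-G\varphi(m)\big)-2\nu(1)=Gb-2\nu(1).$$

The density $\nu$ jumps at $\pm1$, so we taper it. For small $\eta>0$, let $\chi(u)=\min\{1,(1-\eta-|u|)_+/\eta\}$ and $g=\nu\chi/\int\nu\chi$. This density meets the conditions of Lemma 5. Since $\ln\cosh$ is nonnegative and 1-Lipschitz,
$$G\,\mathbb E\ln\cosh\frac{T_1}G\le\frac{Gb-2\nu(1)+\int\nu|\chi'|}{\int\nu\chi}\ \longrightarrow\ Gb\qquad(\eta\to0).$$
Taking $\theta=G$ in (5) gives $\limsup_{\eta\to0}\mathbb E\|T\|_{\rm ent}\le(L+kb)G(b)$. The infimum of the right-hand side over $b$ is $H$.

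So Lemma 5 applies with $\kappa=1$ and any $h>H$. Use part (a) for the expected error, and part (b) with $\ell=L+1$ for the sure error. Both mechanisms are $(\varepsilon,\delta)$-DP by Theorem 4(b). Let $h\downarrow H$. ∎

## C Upper Bound – Interpretable Bounds – Details

**Proof of Lemma 8.** The function $r$ is an infimum of affine functions with positive slopes and intercepts. This gives monotonicity, concavity and $r(\theta\rho)\ge\theta r(\rho)$.

Direct integration gives $\int_0^1\varphi=\rho_0$, so $G(b)\ge1/(b+\rho_0)$ by Jensen's inequality. Hence $r(\rho)\ge\min\{1,\rho/\rho_0\}>0$. As $b\to\infty$,
$$(b+\rho)G(b)=1+\frac{\rho-\rho_0}b+O(b^{-2}).$$
This shows that $r\le1$, with strict inequality when $\rho<\rho_0$, and proves (b).

From $\varphi(m)\ge m^2/2$ we get $G(b)\le\pi/\sqrt{2b}$. The choice $b=\rho$ gives $r(\rho)\le\pi\sqrt{2\rho}$.

Substituting $m=\sqrt b\,u$ and using dominated convergence shows that $\sqrt{2b}\,G(b)\to\pi$ as $b\to0$. Given $\eta>0$, choose $b_0$ such that $G(b)\ge(1-\eta)\pi/\sqrt{2b}$ for $b\le b_0$. For these $b$, the inequality $b+\rho\ge2\sqrt{b\rho}$ gives $(b+\rho)G(b)\ge(1-\eta)\pi\sqrt{2\rho}$.

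For $b>b_0$ we have $(b+\rho)G(b)\ge b_0G(b_0)$, because $bG(b)$ is increasing. This exceeds $\pi\sqrt{2\rho}$ for small $\rho$, which completes (a). ∎

## D Lower Bounds – Details

**Proof of Lemma 9.** Draw a dataset $X$ in which the multiplicities of the $2^k$ records are independent and uniform on $\{1,\dots,n\}$. Let $Z=M(X)-q(X)$ be the error vector, so that $\mathbb P(\|Z\|_\infty\le R)\ge p$.

Fix $v$, and let $X'$ be $X$ with $j$ more copies of $v$. The laws of $X'$ and $X$ are within $j/n$ in total variation, and $q(X')=q(X)+jv$. Hence the law of $M(X')-q(X)$ is within $j/n$ of the law of $Z+jv$.

The privacy inequality extends from events to $[0,1]$-valued functions by integration. Iterating it $j$ times, conditionally on $X$, gives
$$\mathbb E\psi(Z+jv,v)\le e^{j\varepsilon}\,\mathbb E\psi(Z,v)+\delta\,\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}+\frac jn .$$
The law of $Z$ does not depend on $v$. Average over $v$, apply the two assumptions on $\psi$, and let $n\to\infty$. ∎

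**Proof of Theorem 10.** Let $R=c\pi\sqrt k/\mu$. Choose $\eta\in(0,1)$ with $\mu':=(1-\eta)^{3/2}\mu/c>\mu$, and put $\omega=(1-\eta)\pi/2$. Let $t:\mathbb R\to\mathbb R$ be a bounded function with two bounded derivatives that equals $\tan(\omega u)$ on $[-1,1]$. With an independent standard normal $\zeta$, define
$$s(y)^2=\eta k+\sum_it(y_i/R)^2,\qquad U(y,v)=\frac{\sum_iv_i\,t(y_i/R)+\sqrt{\eta k}\,\zeta}{s(y)} .$$
Let $\psi(y,v)=\mathbb P_\zeta(U(y,v)>a)$, with $a$ as in (1). All error terms below are uniform in $z$.

For fixed $z\in\mathbb R^k$, the variable $U(z,v)$ is a sum of independent centred terms with total variance one. One term is Gaussian and the others are bounded by $O(k^{-1/2})$. Split the Gaussian term into $k$ i.i.d. parts and apply the Berry–Esseen theorem. This shows that we may take $\alpha_0=\bar\Phi(a)+o(1)$.

Now let $z\in[-R,R]^k$. Since $k/R^2=O(1)$, Taylor's theorem gives
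$$\sum_iv_i\,t\Big(\frac{z_i+v_i}R\Big)=\sum_iv_i\,t(z_i/R)+\frac1R\sum_it'(z_i/R)+O(1).$$
The triangle inequality gives $s(z+v)=s(z)+O(1)$, while $s(z)\ge\sqrt{\eta k}$. On $[-1,1]$ we have $t'=\omega(1+t^2)$, so the drift satisfies
$$\frac{\sum_it'(z_i/R)}{R\,s(z)}=\frac{\omega\big((1-\eta)k+s(z)^2\big)}{R\,s(z)}\ge\frac{2\omega\sqrt{(1-\eta)k}}R=\mu' .$$
Thus $U(z+v,v)>a$ whenever $U(z,v)>a-\mu'+o(1)$. We may therefore take $\alpha_1=\bar\Phi(a-\mu')-o(1)$.

Lemma 9 with $j=1$, together with (1), yields
$$\limsup_kp_k\le\frac{\bar\Phi(a-\mu)}{\bar\Phi(a-\mu')}<1 .$$
This proves (a). Under $\mu$-GDP the inequality holds for every $\varepsilon$, and hence for arbitrarily large $a$. The ratio tends to zero as $a\to\infty$, which proves (b). ∎

**Proof of Theorem 11.** Suppose that $p_k\ge p>0$ along a subsequence. Passing to a further subsequence, assume that $\rho_k:=L/k\to\rho\in[0,\infty]$. Fix $\eta\in(0,1/3)$ with
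$$(1-\eta)(1-3\eta)>(1+2\eta)c .$$

Let $R=cH/\varepsilon$. For a constant $\tau_0>0$ to be chosen last, put
$$j=\lceil\tau_0/\varepsilon\rceil,\qquad\tau=j\varepsilon,\qquad\Delta=\frac jR=\frac{\tau}{cH}.$$
Then $\tau\ge\tau_0$ is bounded, and $\Delta\to0$ because $H\to\infty$.

*Step 1: a finite family of bets.* For a nondecreasing $m:\mathbb R\to[-1,1]$ and $u\in[-1,1]^k$, write
$$a_i=\frac{m(u_i+\Delta)-m(u_i-\Delta)}2\ge0,\qquad n_i=\frac{m(u_i+\Delta)+m(u_i-\Delta)}2 .$$
We claim that there is a number $J$, independent of $k$ and $\tau_0$, with the following property. For all large $k$ there is a family of $J$ such functions in which, for every $u\in[-1,1]^k$, some member satisfies
$$\sum_i\ln(1+a_i)\ge(1+\eta)\tau,\qquad\sum_i\varphi(n_i)\le(1-\eta)L. \tag{7}$$

*The case $\rho>0$.* Put $\bar\rho=\min\{\rho,1\}$. By Lemma 8, $r(\rho_k)\to r(\bar\rho)$. Consider the functions $m(u)=m_b((1-\eta)u)$, extended by $\pm1$ outside their domain. They are continuously differentiable on a neighbourhood of $[-1,1]$. We show that every probability measure $\nu$ on $[-1,1]$ admits a $b$ with
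$$\int\varphi(m)\,d\nu<(1-2\eta)\bar\rho,\qquad\int m'\,d\nu>(1+2\eta)\,c\,r(\bar\rho). \tag{8}$$

The first integral is continuous in $b$, and it tends to zero as $b\to0$. Indeed, $G(b)\to\infty$, while $\int_x^1dm/(b+\varphi(m))$ stays bounded for each $x>0$. By (3), this forces $m_b(1-\eta)\to0$.

Put $\rho_1=(1-3\eta)\bar\rho$. If the first integral equals $\rho_1$ for some $b$, then (3) gives
$$\int m'\,d\nu=(1-\eta)G(b)(b+\rho_1)\ge(1-\eta)\,r(\rho_1)\ge(1-\eta)(1-3\eta)\,r(\bar\rho).$$
Otherwise the first integral is below $\rho_1$ for every $b$. In that case we use $\int m'\,d\nu\ge(1-\eta)bG(b)$. This tends to $1-\eta\ge(1-\eta)r(\bar\rho)$ as $b\to\infty$. Either way, (8) holds for some $b$.

For each $b$, the measures satisfying (8) form a weakly open set. The probability measures on $[-1,1]$ are weakly compact, so finitely many values of $b$ suffice for all $\nu$. These values define the family.

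Given $u$, apply (8) to the empirical measure $\nu$ of $u_1,\dots,u_k$. By uniform continuity, the following hold uniformly in $u$:
$$\sum_i\ln(1+a_i)=k\Delta\Big(\int m'\,d\nu+o(1)\Big),\qquad\sum_i\varphi(n_i)=k\Big(\int\varphi(m)\,d\nu+o(1)\Big).$$
Since $k\Delta=\tau/(c\,r(\rho_k))$ and $L/k\ge\bar\rho-o(1)$, this gives (7).

*The case $\rho=0$.* Let $\omega=(1-\eta)\pi/2$. For $A>0$, let $\tilde m(u)=A\tan(\omega u)$ on $|u|\le1+\eta$, extended continuously by constants. Given $\nu$, put
$$x=\int\tan^2(\omega u)\,d\nu,\qquad A=\sqrt{\frac{2(1-3\eta)}{x+\eta}}.$$
Using $1+x\ge2\sqrt{(1-\eta)(x+\eta)}$, we obtain
$$\frac12\int\tilde m^2\,d\nu<1-2\eta,\qquad\int\tilde m'\,d\nu=A\omega(1+x)>(1+2\eta)\,c\,\pi\sqrt2 .$$
By the same compactness argument, finitely many values of $A$ suffice for these two strict inequalities. Our family consists of the corresponding functions $m=\sqrt{\rho_k}\,\tilde m$, which take values in $[-1,1]$ for large $k$. With $\nu$ the empirical measure of $u$,
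$$\sum_i\ln(1+a_i)=k\Delta\sqrt{\rho_k}\Big(\int\tilde m'\,d\nu+o(1)\Big),\qquad\sum_i\varphi(n_i)=L\Big(\frac12\int\tilde m^2\,d\nu+o(1)\Big).$$
Lemma 8(a) gives $k\Delta\sqrt{\rho_k}\ge\tau/(c\pi\sqrt2)$, so (7) holds in this case too.

*Step 2: the test.* Averaging over the family, define
$$\psi(y,v)=\frac1J\sum_m\min\Big\{1,\ e^{-L}\prod_i\big(1+v_i\,m(y_i/R)\big)\Big\}.$$
For fixed $y$, each product has mean one over $v$. We may therefore take $\alpha_0=e^{-L}$.

Let $z=Ru$ with $u\in[-1,1]^k$, and choose $m$ satisfying (7). At $y=z+jv$, the product for this $m$ equals
$$\prod_i(1+a_i+v_in_i)=\Lambda(v)\prod_i(1+a_i),\qquad\Lambda(v)=\prod_i\Big(1+\frac{v_in_i}{1+a_i}\Big).$$
Here $\Lambda$ is the density of a product law $Q$ with respect to uniform signs. By (7),
$$\mathbb E_Q\ln\Lambda=\sum_i\varphi\Big(\frac{n_i}{1+a_i}\Big)\le(1-\eta)L .$$
Since $x\ln x\ge-1$ for $x\ge0$, it follows that $\mathbb E_Q(\ln\Lambda)_+\le(1-\eta)L+1$.

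Put $\tau'=(1+\eta)\tau$, so that $\prod_i(1+a_i)\ge e^{\tau'}$ by (7). For large $k$ we have $L>\tau'$, and Markov's inequality gives
$$\mathbb E_v\min\{1,e^{\tau'-L}\Lambda\}\ge e^{\tau'-L}\,Q(\ln\Lambda\le L-\tau')\ge e^{\tau'-L}\Big(1-\frac{(1-\eta)L+1}{L-\tau'}\Big).$$
The last factor tends to $\eta$. So for large $k$ we may take $\alpha_1=\frac{\eta}{2J}e^{\tau'-L}$.

*Step 3: the contradiction.* For $L>1$ we have $\delta/(e^\varepsilon-1)=e^{-L}$. Lemma 9 then gives $p\,\alpha_1\le2e^{\tau-L}$, that is,
$$p\,\eta\,e^{\eta\tau}\le4J .$$
None of $p$, $\eta$ and $J$ depends on $\tau_0$, and $\tau\ge\tau_0$. The inequality therefore fails when $\tau_0$ is chosen large enough. ∎
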